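# Forecast Error and Learning Error Do Not Add Up: Tight Bounds for Online LLM Selection under Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that selects one large language model (LLM) per time slot, under a hard budget and a latency service-level agreement (SLA), must both learn its models and forecast its total demand. Existing guarantees, including those of Huang, Liu and Xu, add a learning term to a forecast term. We determine how far such guarantees can be improved. For every demand profile and every sequence of forecast error bars, we give a formula for the minimax value of the larger of regret and SLA violation, tight up to logarithmic factors.

The formula is not additive. With the SLA measured in expectation, the optimal loss exceeds the sum of the two separate costs by a worst-case factor of

$$\tilde\Theta\big(\min\{\sigma^{-1/3},\ \kappa^{1/3},\ (T/K)^{1/8}\}\big).$$

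Here $\sigma$ is the budget slack, $\kappa$ the peak-to-trough demand ratio, $T$ the horizon and $K$ the number of models. For realized violation, $\sqrt K$ joins the minimum. On one workload with four models the optimal loss is $\tilde\Theta(T^{3/4})$. It drops to $\tilde O(T^{5/8})$ if the forecast is exact, if the models are known, or if the SLA is removed.

## 1. Introduction

An inference service often commits to one LLM for a whole time slot, before it sees how many tasks will arrive. Huang, Liu and Xu [1] model this as a bandit problem with a hard packing constraint (the budget), a soft covering constraint (the SLA), and forecasts $\hat Q_t$ of the total demand $Q=\sum_t q_t$. For a budget proportional to $Q$, their bounds have three parts:

- a learning term of order $\sqrt{K\bar qQ}$, where $\bar q$ is the peak load;
- a forecast term of order $Q^{-1}\sum_tq_t|\hat Q_t-Q|$;
- a term growing as $T^{3/4}$, which comes from the dual updates.

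The learning term prices every sample at the peak load. One would hope to do better by learning in quiet slots, while paying separately for forecast error.

The SLA defeats this plan. Suppose the most accurate model is affordable only if total demand is at the low end of the forecast. While that remains possible, every test of another model loses a constant amount of reward per task. If demand then turns out slightly higher, the SLA can be met only by one of the models that the learner had no reason to test. A small forecast error thus makes early exploration expensive.

Our contributions are as follows.

- **A lower bound for every workload** (Theorem 1). It holds for every algorithm, even one that knows all rewards and costs and knows each slot's demand within a factor of two.
- **A matching algorithm** (Theorem 2). Given that demand profile and the forecast error bars, it attains the lower bound over all feasible instances, up to logarithms and the load of one slot. It needs no Slater condition and has no dual-update term.
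- **The exact worst-case interaction between the two errors** (Theorems 3 and 4). We obtain the factor displayed in the abstract, tight simultaneously in all its parameters.

## 2. Related Work

**Bandits with packing and covering constraints.** Bandits with knapsacks were introduced in [3]. Agrawal and Devanur [4] obtained square-root regret and violation from an optimistic linear program, which we reuse. Contextual versions appear in [5, 6], the latter with square-root rates without Slater's condition. Aggarwal [7] proves lower bounds from the fact that a small shift in a constraint can move the optimum by a constant. Our premium model uses the same effect. These works do not treat an uncertain, time-varying demand volume.

**Learning-augmented resource allocation.** Balseiro, Kroer and Kumar [8] study competitive ratios under an uncertain horizon. The closest predecessor of [1] is Lyu and Cheung [2], who treat packing constraints with sequential forecasts. Their upper bound is additive. Their lower bound is the maximum of a forecast term and a learning term inherited from stationary demand. We borrow their device of demand sequences with a common prefix. To our knowledge, no earlier lower bound couples the two errors.

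**Exploration under varying load.** Exploring when load is low was proposed in [9, 10], and hidden loads are studied in [11], all without constraints. Bubeck, Munos and Stoltz [12] showed that low cumulative regret limits the quality of a later recommendation. Xu, Zhang and Murphy [13] show that this conflict sharpens when the task changes. In our problem the models never change, and the conflict comes from a small revision of the forecast.

## 3. System Model

We use the system model of [1, Sec. 3]. There are $T$ slots, $K$ models with $4\le K\le T$, and a no-op action $0$. In slot $t$ the learner selects an action $a_t$, which then serves $q_t$ tasks.

**Model performance and cost.** After selecting, the learner observes $q_t$, a per-task reward $r_t\in[0,1]$, a per-task cost $c_t\in[0,1]$, and an indicator $y_t$ that the slot met its deadline. Given the past and $a_t=a$, these outcomes have unknown means $r(a),c(a),y(a)$. Reward and latency are drawn once per slot. The bill $q_tc_t$ is a sum of $q_t$ independent task costs in $[0,1]$. All outcomes of the no-op are zero.

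**Demand and forecasts.** The learner knows a *profile* of positive integers $w_1,\dots,w_T$. The demands are integers, fixed in advance, with $w_t\le q_t\le2w_t$. Write

$$W_t=\sum_{t'\le t}w_{t'},\qquad W=W_T,\qquad \bar w=\max_tw_t,$$

with $W_t=W$ for $t>T$.

Before slot $t$, a black-box predictor supplies $\hat Q_t$ with $|\hat Q_t-Q|\le e_tW$. The *error bars* $e_t\ge0$ are known, nonincreasing, and satisfy $e_tW\le W-W_{t-1}$. The last two conditions lose nothing: an old forecast can be reused, and the profile alone predicts the remaining demand within $W-W_{t-1}$.

**Constraints.** The budget is $B=bW$, with $b\in(0,1/2]$. Let $\tau$ be the first slot at which the total bill exceeds $B$, or $T+1$ if there is none. Slots $t\ge\tau$ earn nothing and count as late. The SLA asks that $\alpha Q$ tasks be on time, where $\alpha\in(0,1)$.

Implicit constants depend only on $b$ and $\alpha$. Tildes hide powers of $\log T$.

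## 4. Minimax Formulation with Time-Varying Demand

**Benchmark.** A *mixture* $u$ is a probability distribution on actions. As in [1], the benchmark is $Qv$, where

$$v=\max\{r\cdot u:\ c\cdot u\le B/Q,\ \ y\cdot u\ge\alpha\}.$$

The regret is $\mathrm{Reg}=Qv-\mathbb E\sum_{t<\tau}q_tr_t$. The *defect* of a mixture is

$$\mathrm{def}(u)=\max\{v-r\cdot u,\ \ c\cdot u-B/Q,\ \ \alpha-y\cdot u\}\le1.$$

An instance consists of the models, the demands and the forecasts. It has *slack* $\sigma\in[0,1]$ if some mixture $u^0$ satisfies $y\cdot u^0\ge\alpha$ and $c\cdot u^0\le(1-\sigma)B/Q$. Slack $0$ just means feasibility, which is the setting of [1].

**Constraint violation metric.** The shortfall is $D=\alpha Q-\sum_{t<\tau}q_ty_t$. For a fixed profile and fixed error bars, define

$$\mathcal M_\sigma=\inf\sup\max\{\mathrm{Reg},\mathbb ED\},\qquad \mathcal M^+_\sigma=\inf\sup\max\{\mathrm{Reg},\mathbb E[D_+]\}.$$

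The infimum is over randomized policies, and the supremum is over instances with slack $\sigma$. The second quantity uses the realized violation of [1]. It includes latency noise that even a fully informed learner suffers.

**Complexity measures.** The separate learning and forecast terms are

$$\Phi=\max_{K\le t\le T}W_t\sqrt{K/t},\qquad F=\sum_te_tw_t.$$

Up to constants, $F$ is the forecast term of [1] evaluated at the error bars.

To describe the joint cost, put $\eta_0=\sqrt{K/T}$. For an accuracy $\eta\in[\eta_0,1]$, let

$$s=s(\eta)=\#\{t:e_t>\eta\},\qquad n=n(\eta)=\lceil K/\eta^2\rceil.$$

Thus $K\le n\eta^2\le2K$. Let $\theta(x)=\min\{1,x/\sigma\}$, with $\theta\equiv1$ if $\sigma=0$. Note that $\theta(x)\ge x$ on $[0,1]$. Define

$$\underline\Psi_\sigma=\sup_{\eta\in[\eta_0,1]}\min\Big\{\eta W_{s+n},\ \ \eta W_s+\min_S\sum_{t\in S}\theta(\eta)\,w_t\Big\},\tag{1}$$

$$\overline\Psi_\sigma=\sup_{\eta\in[\eta_0,1]}\min\Big\{\eta W_{s+n},\ \ \eta W_s+\min_S\sum_{t\in S}\theta(e_t)\,w_t\Big\}.\tag{2}$$

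Here $S$ ranges over $n$-element subsets of $\{1,\dots,s\}$, and the inner minimum is $+\infty$ if $s<n$. For $\sigma=0$ the two expressions coincide, and we call their value $\Psi$.

To read the formula, note that accuracy $\eta$ requires about $n$ samples, and also a forecast that arrives only after slot $s$. The learner can sample after that forecast arrives, and err by $\eta$ until slot $s+n$. Alternatively, it can buy the samples in the $n$ cheapest earlier slots.

Taking $\eta=\eta_0$, for which $n=T$, gives

$$\eta_0W\le\underline\Psi_\sigma\le\overline\Psi_\sigma.\tag{3}$$

## 5. Algorithm Design

The algorithm takes $\sigma$ and a target loss $\Lambda\ge\overline\Psi_\sigma$. The choice $\sigma=0$ is always valid. It explores when a slot is light enough relative to the information on offer, and otherwise uses the best mixture certified so far.

We analyze a virtual run that continues past $\tau$. The hard stop is accounted for in Theorem 2.

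### 5.1 Confidence Bound Estimation

Let $L=3\ln(2T)>6$. Let $N_t(a)$ be one plus the number of selections of model $a$ before slot $t$, with the convention $1/N_t(0)=0$. Let $\hat r_t,\hat c_t,\hat y_t$ be the unweighted empirical means, set to zero before the first sample. Define

$$\rho_t(a)=\sqrt{L/N_t(a)},\qquad \mu_t=\mathbb E[1/N_t(a_t)\mid\text{past}].$$

**Lemma 1.** We have $\mathbb E\sum_t\mu_t\le KL$. Moreover, on an event $\mathcal E$ of probability at least $1-2/T$, every empirical mean is within $\rho_t(a)$ of its true mean at all times, and $\sum_t\mu_t\le KL$.

*Proof.* The radius exceeds $1$ for an unsampled model. By the Azuma–Hoeffding inequality, the mean of a model's first $k\ge1$ observations errs by more than $\sqrt{L/(2k)}\le\sqrt{L/(k+1)}$ with probability at most $2e^{-L}$. A union bound gives failure probability at most $6KTe^{-L}\le1/T$.

Let $\xi_t=1/N_t(a_t)\in[0,1]$. On every path $\sum_t\xi_t\le K(1+\ln T)$, which proves the bound in expectation. By convexity,

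$$\mathbb E[e^{-\xi_t}\mid\text{past}]\le1-(1-e^{-1})\mu_t\le e^{-\mu_t/2}.$$

Hence $\mathbb E\exp\sum_t(\mu_t/2-\xi_t)\le1$. By Markov's inequality, with probability at least $1-1/T$,

$$\sum_t\mu_t\le2K(1+\ln T)+2\ln T\le KL.\qquad\square$$

### 5.2 Prediction of Task Demands

Let $J_t$ be the set of integers in $[W,2W]$ that are consistent with the first $t$ forecasts and their error bars. These sets are nested and contain $Q$, and $J_t$ has diameter at most $2e_tW$.

For $Q'\in J_t$, let $u_t^{Q'}$ be an optimal vertex of

$$\max_u\ (\hat r_t+\rho_t)\cdot u\quad\text{s.t.}\quad(\hat c_t-\rho_t)\cdot u\le B/Q',\quad(\hat y_t+\rho_t)\cdot u\ge\alpha,\tag{4}$$

or the no-op if (4) is infeasible. This mixture uses at most three actions. Its *uncertainty* is

$$h_t^{Q'}=\sum_au_t^{Q'}(a)/N_t(a).$$

**Lemma 2.** Let $t'\le t$ and $Q'\in J_t$, and write $u=u_{t'}^{Q'}$ and $h=h_{t'}^{Q'}$. On $\mathcal E$,

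$$\mathrm{def}(u)\le2\theta(e_t)+2\sqrt{Lh}.$$

If $Q'\le Q$, then also $\mathrm{def}(u)\le e_t+2\sqrt{Lh}$.

*Proof.* Jensen's inequality gives $\rho_{t'}\cdot u\le\sqrt{Lh}$. Suppose a mixture $u'$ satisfies $c\cdot u'\le B/Q'$ and $y\cdot u'\ge\alpha$. Then it is feasible in (4), so

$$r\cdot u\ge r\cdot u'-2\sqrt{Lh},\qquad c\cdot u\le B/Q'+2\sqrt{Lh},\qquad y\cdot u\ge\alpha-2\sqrt{Lh}.$$

If $Q'\le Q$, take $u'$ to be an optimal benchmark mixture $u^*$. Both claims follow because $B/Q'-B/Q\le2be_t\le e_t\le\theta(e_t)$.

If $Q'>Q$, we may assume $p:=2\theta(e_t)<1$, since defects are at most $1$. Then $p=2e_t/\sigma$. The mixture $u'=(1-p)u^*+pu^0$ meets the SLA, earns at least $v-p$, and costs at most $(1-2e_t)B/Q\le B/Q'$. $\square$

### 5.3 Algorithm Description

Write $(u_t,h_t)$ for the mixture and uncertainty at $Q'=\min J_t$. Write $(\bar u_t,\bar h_t)$ for those at a value $Q'\in J_t$ of largest uncertainty.

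**Algorithm 1.** In each slot $t$:

1. *Form a candidate.* Among the mixtures $u_{t'}^{\min J_t}$ with $t'\le t$, take one whose uncertainty $h_{t'}^{\min J_t}$ is smallest, and call that value $\tilde h_t$. Its score is
$$g_t=\max\Big\{e_t,\ \sqrt{\tilde h_t/(2L)},\ \eta_0\Big\}\le1.$$
2. *Update the incumbent.* If $t=1$, or if $g_t$ is at most half the incumbent's score, make the candidate the incumbent $\tilde u$. In that case reset every action's *deficit* to zero.
3. *Select an action* by the first rule that applies.
   - **Rule 1.** If $w_t\max\{\theta(e_t),\sqrt{\bar h_t}\}<\Lambda\bar h_t/K$, draw $a_t$ from $\bar u_t$.
   - **Rule 2.** If $w_t<\Lambda\sqrt{h_t}/K$, draw $a_t$ from $u_t$.
   - **Rule 3.** Select an action of largest deficit in the support of $\tilde u$. Afterwards, add $q_t(\tilde u(a)-\mathbf 1\{a_t=a\})$ to the deficit of each action $a$.

Rule 1 prepares for forecast revisions that have not yet happened. Rule 2 learns for the current forecast. Rule 3 rounds the incumbent deterministically, in the spirit of the chairman assignment problem [15].

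## 6. Main Results

We begin with one lemma for the upper bound and one for the lower bound. Put $G_t=\min_{t'\le t}g_{t'}$.

**Lemma 3 (Certification).** If $\Lambda\ge\overline\Psi_\sigma$, then $\sum_tw_tG_t\le L\Lambda$ on $\mathcal E$.

*Proof.* Fix $\eta\in[\eta_0,1]$. We claim that

$$\sum_{t:\,G_t>\eta}w_t\le\Lambda/\eta.\tag{5}$$

One of the two entries of the minimum in (2) is at most $\Lambda$.

*Case 1: $\eta W_{s+n}\le\Lambda$.* The claim is immediate if $s+n\ge T$. Otherwise, at least $n/2$ slots in $(s,s+n]$ satisfy

$$w_t\le2\Lambda/(\eta n)\le2\Lambda\eta/K.$$

Suppose $h_t>2L\eta^2$ in all of them. Then Rule 1 or Rule 2 applies in each, so $\mu_t\ge h_t$ there. This gives $\sum_t\mu_t>nL\eta^2\ge KL$, contradicting Lemma 1.

Hence some $t\in(s,s+n]$ has $\tilde h_t\le h_t\le2L\eta^2$. It also has $e_t\le\eta$, so $g_t\le\eta$. The left side of (5) is therefore at most $W_{s+n}\le\Lambda/\eta$.

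*Case 2: $\eta W_s+\sum_{t\in S}\theta(e_t)w_t\le\Lambda$ for some $S$.* The claim is immediate if $s=T$. Otherwise, consider the at least $n/2$ slots of $S$ that satisfy

$$\theta(e_t)w_t\le2\Lambda/n\le2\Lambda\eta^2/K.$$

Since $\theta(e_t)\ge\eta$, they also satisfy $w_t\le2\Lambda\eta/K$. If $\bar h_t>2L\eta^2$ in all of them, then Rule 1 applies in each and $\mu_t=\bar h_t$. This gives the same contradiction.

Hence $\bar h_{t'}\le2L\eta^2$ for some $t'\le s$. Because $\min J_{s+1}\in J_{t'}$, we get $\tilde h_{s+1}\le\bar h_{t'}$, and so $g_{s+1}\le\eta$. The left side of (5) is at most $W_s\le\Lambda/\eta$.

Integrating (5) over $\eta$ and using (3),

$$\sum_tw_tG_t\le\eta_0W+\Lambda\ln(1/\eta_0)\le L\Lambda.\qquad\square$$

**The hard instances.** Fix $\eta\in[\eta_0,1]$, and set

$$\beta=\frac{\sqrt{1-\alpha}}{16},\qquad\gamma=\beta\eta,\qquad\sigma'=\max\{\sigma,\eta\},\qquad\Delta=\frac{\gamma}{8\sigma'}=\frac{\beta\theta(\eta)}8.$$

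If $s\ge1$, we use two demand sequences.

- *Low demand* is $q=w$.
- *High demand* adds $\lceil\gamma W\rceil$ tasks to slots $s,\dots,T$, with at most $w_t$ added to slot $t$ and at least one added to slot $s$. This is possible because $\gamma W<e_sW\le W-W_{s-1}$.

Under both sequences the forecast equals $W$ through slot $s$. It is exact afterwards, once $q_s$ has revealed the sequence. These forecasts respect the error bars, because $\eta W\ge\sqrt{KT}\ge4$ implies $\lceil\gamma W\rceil\le\eta W$.

If $s=0$, high demand is $q=w$ with exact forecasts, and low demand is not used.

Let $Q_H$ be the high total and let $c_0=B/Q_H$. There is one premium model, one cheap model, and $m=K-2$ *standard* models. One standard model, with unknown index $j$, is good. Rewards and costs are deterministic.

| Model | Reward | Cost per task | On-time probability |
|---|---|---|---|
| Premium | $1/2+2\Delta$ | $(1+\gamma)c_0$ | $\alpha$ |
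| Cheap | $0$ | $(1-\sigma')c_0$ | $\alpha$ |
| Standard model $j$ | $1/2$ | $c_0$ | $\alpha$ |
| Other standard models | $1/2$ | $c_0$ | $(1-\gamma)\alpha$ |

All entries lie in $[0,1]$. The cheap model gives slack $\sigma$ under both demand sequences. Let $P_j$ denote the law of a run under high demand, with $a_t=0$ for $t>\tau$.

**Lemma 4 (Conflicting requirements).** If a policy has $\max\{\mathrm{Reg},\mathbb ED\}\le\ell$ on these instances, then for every $j$,

$$\sum_{t\le T}w_tP_j(a_t\ne j)\le\frac{11\ell}{\alpha\beta\eta},\tag{6}$$

$$\sum_{t\le s}w_tP_j(a_t\text{ is standard})\le\frac{4\ell}{\beta\theta(\eta)}.\tag{7}$$

*Proof.* Consider high demand first. Let $\lambda=3/(8\sigma')$, so that $\lambda\gamma=3\Delta$, and define

$$f(a)=r(a)+\lambda\big(y(a)/\alpha-c(a)/c_0\big).$$

On the four rows of the table, $f$ equals $1/2-\Delta$, $3/8$, $1/2$ and $1/2-3\Delta$. Also $f(0)=0$. Since $\Delta\le1/8$,

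$$f(a)\le1/2-\Delta\mathbf 1\{a\ne j\}.$$

Let $a_t'=a_t$ for $t<\tau$, and $a_t'=0$ otherwise. Costs are deterministic, so $a_t'$ is determined before the latency of slot $t$ is drawn. Moreover $\sum_tq_tc(a_t')\le B=c_0Q_H$. Therefore

$$\mathbb E\sum_tq_tf(a_t')\ge Q_Hv-\mathrm{Reg}-(\lambda/\alpha)\,\mathbb ED.$$

Model $j$ is feasible, so $v\ge1/2$. Combining the last two displays gives

$$\Delta\sum_tw_tP_j(a_t\ne j)\le(1+\lambda/\alpha)\ell.$$

Since $(1+\lambda/\alpha)/\Delta=(8\sigma'+3/\alpha)/\gamma\le11/(\alpha\gamma)$, this proves (6) and shows that $\ell\ge0$.

For (7), assume $s\ge1$ and consider low demand. The premium model is feasible, because $Q_H\ge(1+\gamma)W$. Every other action earns at least $2\Delta$ less per task, so

$$\ell\ge2\Delta\sum_{t\le s}w_t\Pr(a_t\text{ is standard}).$$

The two scenarios share $q_1,\dots,q_{s-1}$ and $\hat Q_1,\dots,\hat Q_s$. Hence $a_1,\dots,a_s$ have the same law in both, and (7) follows. $\square$

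**Theorem 1 (Lower bound).** For every profile, every sequence of error bars and every $\sigma\in[0,1]$,

$$\mathcal M_\sigma\ge\frac{\alpha\sqrt{1-\alpha}}{752}\,\underline\Psi_\sigma,\qquad\mathcal M_\sigma^+=\Omega\big(\underline\Psi_\sigma+\|w\|_2\big).$$

*Proof.* Fix $\eta$ and a policy with worst-case loss $\ell$. It suffices to show that the minimum in (1) is at most $47\ell/(\alpha\beta)$.

Every action either differs from $j$ or is standard. Adding (6) and (7), and using $\theta(\eta)\ge\eta$, therefore gives

$$\eta W_s\le15\ell/(\alpha\beta).$$

Let $C=\min_S\sum_{t\in S}w_t$.

*Case 1: $\theta(\eta)C\le32\ell/\beta$.* The second entry in (1) is at most $47\ell/(\alpha\beta)$, as required.

*Case 2: $\theta(\eta)C>32\ell/\beta$.* Let $A$ be the event that at least $n$ of the first $s$ actions are standard. On $A$, those slots have total weight at least $C$. So (7) and Markov's inequality give $P_j(A)\le1/8$ for every $j$. If $s<n$, then $A$ is empty.

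Modify the policy so that it selects only the no-op after its $2n$-th standard selection. Outside $A$, the original and modified policies agree through slot $\min\{s+n,T\}$. Let $P_j'$ be the law of the modified run under high demand. Let $P_0'$ be its law when every standard model has on-time probability $(1-\gamma)\alpha$.

One observation of model $j$ contributes divergence

$$\mathrm{kl}\big((1-\gamma)\alpha,\alpha\big)\le\frac{(\alpha\gamma)^2}{\alpha(1-\alpha)}\le\frac{\eta^2}{256}.$$

We now use the averaging argument of [14]. By the chain rule, $\mathrm{KL}(P_0'\|P_j')$ is this divergence times the expected number of selections of $j$ under $P_0'$. These numbers sum to at most $2n$. Also $m\ge K/2$, so $n/m\le4/\eta^2$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_jP_j'(a_t=j)\le\frac1m+\sqrt{\frac12\cdot\frac{2n}m\cdot\frac{\eta^2}{256}}\le\frac12+\frac18.$$

Adding the probability of $A$, we obtain $\frac1m\sum_jP_j(a_t=j)\le3/4$ for all $t\le\min\{s+n,T\}$. Averaging (6) over $j$ now yields $\eta W_{s+n}\le44\ell/(\alpha\beta)$. This proves the first claim.

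For the second claim, note that $\mathcal M_\sigma^+\ge\mathcal M_\sigma$. It remains to obtain the term $\|w\|_2$. Take $q=w$, and let every model be free and on time with probability $\alpha$. This instance has slack $1$. Under any policy,

$$D\ge X:=\sum_tw_t(\alpha-Y_t)$$

for independent Bernoulli($\alpha$) variables $Y_t$. We have $\mathbb EX=0$, $\mathbb EX^2=\alpha(1-\alpha)\|w\|_2^2$ and $\mathbb EX^4\le3\|w\|_2^4$. By Hölder's inequality,

$$\mathbb E[X_+]=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}=\Omega(\|w\|_2).\qquad\square$$

In each hard instance a single model attains the benchmark. The bound therefore does not come from the LP relaxation.

**Theorem 2 (Upper bound).** On every instance with slack $\sigma$, Algorithm 1 with $\Lambda\ge\overline\Psi_\sigma$ satisfies

$$\max\{\mathrm{Reg},\mathbb ED\}=O(L^2\Lambda+L\bar w),\qquad\mathbb E[D_+]=O(L^2\Lambda+L\bar w+\|w\|_2).$$

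*Proof.* Let $d$ be one of the three functions $v-r(\cdot)$, $c(\cdot)-B/Q$ and $\alpha-y(\cdot)$. Each is at most $1$, takes values in an interval of length one, and satisfies $d\cdot u\le\mathrm{def}(u)$. In the virtual run, put

$$Z_d=\max_{0\le t\le T}\sum_{t'\le t}q_{t'}d(a_{t'}).$$

We first show that

$$\mathbb EZ_d=O(L^2\Lambda+L\bar w).\tag{8}$$

Let $\nu_t$ be the mixture used in slot $t$, namely $\bar u_t$, $u_t$ or the incumbent. Split $d(a_t)$ into $d\cdot\nu_t$ and $d(a_t)-d\cdot\nu_t$.

*Defects.* Work on $\mathcal E$. Under Rule 1 we have $\mu_t=\bar h_t$, and under Rule 2 we have $\mu_t=h_t$. In both cases, Lemma 2 and the condition of the rule give

$$w_t\,\mathrm{def}(\nu_t)\le w_te_t+(2+2\sqrt L)\Lambda\mu_t/K.$$

Under Rule 3, the incumbent has a score $g\le2G_t$. By the second part of Lemma 2, its defect is at most $(1+2\sqrt2L)g\le8LG_t$.

Since $e_t\le G_t$ and $q_t\le2w_t$, Lemmas 1 and 3 give

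$$\sum_tq_t\,\mathrm{def}(\nu_t)_+=O(L^2\Lambda).$$

Off $\mathcal E$, this sum is at most $2W$. By (3), that case adds at most $4W/T\le4\Lambda$ to the expectation.

*Sampling error.* Over the slots of Rules 1 and 2, the terms $q_t(d(a_t)-d\cdot\nu_t)$ are martingale differences. Both rules imply $w_t\le\Lambda\sqrt{\mu_t}/K$. So the conditional variances are at most $q_t^2/4\le\Lambda^2\mu_t/K^2$. By Doob's inequality and Lemma 1, the expected maximum of the partial sums is at most $2\Lambda\sqrt{L/K}$.

*Rounding error.* Fix an incumbent. Its deficits sum to zero, so the action selected by Rule 3 has a nonnegative deficit. Hence no deficit ever falls below $-2\bar w$. At most two deficits are negative.

The cumulative sum of $q_t(d(a_t)-d\cdot\tilde u)$ over this incumbent's Rule 3 slots equals $-\sum_a\mathrm{deficit}(a)\,d(a)$, which is therefore at most $4\bar w$. There are at most $1+\log_2(1/\eta_0)\le L$ incumbents. This proves (8).

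*The hard stop.* Let $U=\sum_{t\ge\tau}q_t$ be the unserved demand, and let

$$Z'=\max_t\Big|\sum_{t'\le t}q_{t'}\big(c_{t'}-c(a_{t'})\big)\Big|.$$

The bill of slot $t$ has conditional variance at most $q_t/4$. Doob's inequality and $W\ge T$ give

$$\mathbb EZ'\le\sqrt{2W}\le\eta_0W\le\Lambda.$$

If $\tau\le T$, then $B<(B/Q)\sum_{t\le\tau}q_t+Z_{c-B/Q}+Z'$. Since $Q/B\le2/b$, in all cases

$$U\le2\bar w+(2/b)\big(Z_{c-B/Q}+Z'\big).$$

Finally, $\mathrm{Reg}\le\mathbb EZ_{v-r}+\mathbb EU$ and $\mathbb ED\le\mathbb EZ_{\alpha-y}+\mathbb EU$. To bound $\mathbb E[D_+]$, add $\mathbb E|\sum_tq_t(y_t-y(a_t))|\le\|w\|_2$ to the latter bound. $\square$

**Corollary 1 (Minimax rate).** For every profile and every sequence of error bars,

$$\Omega(\Psi)\le\mathcal M_0\le\tilde O(\Psi+\bar w),\qquad\mathcal M_0^+=\tilde\Theta(\Psi+\|w\|_2).$$

The abstract model of [1, Sec. 4] draws the cost once per slot. This changes only the bound on $\mathbb EZ'$, which becomes $2\|w\|_2$. All our statements about $\mathcal M^+_\sigma$ therefore hold in that model too.

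We next compare the joint cost with the separate costs.

**Theorem 3 (Size of the interaction).** Suppose $\bar w/\min_tw_t\le\kappa$, and let

$$\chi=\min\{\sigma^{-1/3},\ \kappa^{1/3},\ (T/K)^{1/8}\}.$$

Then

$$\max\{\Phi,F/L\}\le\underline\Psi_\sigma\le\overline\Psi_\sigma\le2\chi\max\{\Phi,F\}.$$

Moreover, $\overline\Psi_\sigma\le F+\sqrt{2K}\,\|w\|_2$.

*Proof.* Both entries in (1) are at least $\eta W_{\max\{s,n\}}$. Taking $\eta=\sqrt{K/t}$ gives $\underline\Psi_\sigma\ge\Phi$. Also,

$$F\le\eta_0W+\int_{\eta_0}^1W_{s(\eta)}\,d\eta\le\big(1+\ln(1/\eta_0)\big)\underline\Psi_\sigma\le L\underline\Psi_\sigma.$$

For the upper bounds, fix $\eta$ and note that $\eta W_s\le F$. By Cauchy–Schwarz,

$$\eta W_{s+n}\le F+\eta\sqrt n\,\|w\|_2\le F+\sqrt{2K}\,\|w\|_2,$$

which is the last claim.

Now let $z=s/n$. Since $W_t\le\Phi\sqrt{t/K}$ for all $t\ge K$,

$$\eta W_{s+n}\le\Phi\sqrt{2(1+z)}.\tag{9}$$

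If $z\le\chi^2$, this is at most $2\chi\Phi$. So suppose $z>\chi^2\ge1$. The inner minimum in (2) is then at most $z^{-1}\sum_{t\le s}\theta(e_t)w_t$. There are three possibilities.

- If $\chi=\sigma^{-1/3}$, the inner minimum is at most $F/(\sigma z)\le\chi F$.
- If $\chi=(T/K)^{1/8}$, then $1/\eta\le\sqrt{n/K}\le\chi^4/\sqrt z$. The inner minimum is at most $W_s/z\le F\chi^4/z^{3/2}\le\chi F$.
- If $\chi=\kappa^{1/3}$, then $n\bar w\le\kappa W_s/z\le\chi W_s$, so $\eta W_{s+n}\le(1+\chi)F$.

In each case, one entry of (2) is at most $(1+\chi)F\le2\chi F$. $\square$

**Remark.** The additive bound $\tilde O(\Phi+F+\bar w)$ on regret and expected shortfall is attainable when any one ingredient is removed.

- *Exact forecasts.* Here $s=0$, and (9) gives $\overline\Psi_\sigma\le\sqrt2\,\Phi$.
- *Known models.* Use the true means in (4), set all radii and uncertainties to zero, and take $\Lambda=\Phi+F$. Only Rule 3 is used, and $\sum_tw_tG_t\le F+\eta_0W\le\Lambda$. The proof of Theorem 2 then applies.
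- *No SLA.* Theorem 2 does not use $\alpha>0$. For $\alpha=0$ the no-op gives slack $1$, so $\chi=1$.
- *Bounded demand variation.* If $\kappa=O(1)$, then $\chi=O(1)$.

The last claim of Theorem 3 also shows that, with $\Lambda=\overline\Psi_\sigma$, the bounds of Theorem 2 never exceed $\tilde O(\sqrt{K\bar qQ}+F)$.

## 7. An Extremal Workload

A quiet period followed by a surge shows that the factor $\chi$ cannot be reduced. The size of the surge is slightly uncertain until it begins.

**Theorem 4 (Tightness).** Fix $K$, $T$, $\sigma$ and $\kappa\ge1$. Taking suprema over all error bars and all profiles with peak-to-trough ratio at most $\kappa$,

$$\sup\frac{\mathcal M_\sigma}{\Phi+F+\bar w}=\tilde\Theta(\chi),\qquad\sup\frac{\mathcal M_\sigma^+}{\Phi+F+\|w\|_2}=\tilde\Theta\big(\min\{\chi,\sqrt K\}\big).$$

The lower bounds hold without logarithmic factors.

*Proof.* The upper bounds follow from Theorems 2 and 3. If $\chi<2$, a constant profile with exact forecasts gives the lower bounds, because $\underline\Psi_\sigma\ge\Phi$.

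Otherwise, fix an integer $x$ with $2\le x\le\chi$. Put

$$n=\lceil T/x^2\rceil,\qquad s=T-n,\qquad\eta=\sqrt{K/n},$$

and define

$$(w_t,e_t)=\begin{cases}(1,\ 2\eta),&t\le s,\\(x^3,\ 0),&t>s.\end{cases}$$

The peak-to-trough ratio is $x^3\le\kappa$. We have $n\le2T/x^2\le T/2\le s$ and $Tx\le W\le3Tx$. Also,

$$x\sqrt{K/(2T)}\le\eta\le x\sqrt{K/T}\le x^{-3}\le1/8.$$

The surge carries at least half of $W$, so the error bars are admissible.

For $t\le s$ we have $W_t\sqrt{K/t}\le\sqrt{KT}$. For $t>s$ we have $W_t\sqrt{K/t}\le3Tx\sqrt{2K/T}$. Hence

$$\Phi\le5x\sqrt{KT},\qquad F=2\eta s\le2x\sqrt{KT},\qquad\bar w=x^3\le x\sqrt{KT}.$$

Now evaluate (1) at this $\eta$, for which $s(\eta)=s$ and $n(\eta)=n$. The first entry is $\eta W\ge x^2\sqrt{KT/2}$. The second is at least

$$\theta(\eta)\,n=\min\{n,\sqrt{Kn}/\sigma\}\ge x^2\sqrt{KT},$$

using $x^8\le T/K$ and $x^3\le1/\sigma$. Theorem 1 gives $\mathcal M_\sigma=\Omega(x^2\sqrt{KT})$. Taking $x=\lfloor\chi\rfloor$ proves the first claim.

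For the second claim, $\|w\|_2^2=s+nx^6\le3Tx^4$. Thus $\|w\|_2\le2x\sqrt{KT}$ whenever $x\le\sqrt K$. Take $x=\lfloor\min\{\chi,\sqrt K\}\rfloor$. $\square$

For example, let $K=4$, $\sigma=0$ and $x=\lfloor(T/4)^{1/8}\rfloor$. The relative forecast error is $O(T^{-3/8})$, and it vanishes after an $O(T^{-1/8})$ fraction of the tasks has arrived. Nevertheless,

$$\mathcal M_0=\tilde\Theta(T^{3/4})=\tilde\Theta(Q^{2/3}),$$

which is the explore-then-commit rate. With exact forecasts, with known models, or without the SLA, the loss on the same profile is $\tilde O(T^{5/8})=\tilde O(Q^{5/9})$.

This exponent $3/4$ is unrelated to the dual-update term of [1], since the peak load here grows with $T$. What the example matches is their learning term: throughout the family, $x^2\sqrt{KT}=\Theta(\sqrt{K\bar qQ})$. On these workloads that term can be improved by a factor $\tilde\Theta(x)$ when the forecast is exact. Under the small forecast error above, it cannot be improved by more than a constant factor.

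## 8. Conclusion

We determined, up to logarithms, the minimax loss of online LLM selection under a hard budget and an SLA, for every demand profile and every sequence of forecast error bars. Uncertainty about total demand raises the price of learning in quiet slots. The separate optimal costs of learning and forecasting therefore cannot in general be achieved together, and Theorem 4 gives the worst-case gap.

Three limitations remain. The algorithm uses the profile and valid error bars, which the algorithm of [1] is not given; the lower bound holds with or without them. The algorithm also solves one linear program per plausible total in each slot, and we have not optimized this cost. Finally, for $0<\sigma<1$ we determined only the worst-case interaction, and the rate for each individual profile remains between (1) and (2).
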